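\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\K}{\mathsf K}
\newcommand{\HK}{{\mathcal H_{\K}}}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\Roc}{\mathcal R}
\newcommand{\Err}{\mathcal E}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{trace}

\title{On recovering the Radon--Nikodym derivative\\ in the Hellinger metric without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

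\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $\beta=dq/dp$ from $N$ observations of $p$ and $M$ observations of $q$, without assuming that $\beta$ has any moment beyond the first. We apply Tikhonov regularization to a convex likelihood functional for $\sqrt\beta$ and shrink the minimizer by a leverage factor. For every kernel of finite trace whose RKHS contains a positive function, the expected squared Hellinger error is at most an absolute constant times $\A(\alpha)+\N(\alpha)/M+\Roc(\N(\alpha)/N)$. Here $\A$ is the regularized error of approximating $\sqrt\beta$ by nonnegative elements of the RKHS, $\N$ is the effective dimension, and $\Roc$ is the ROC curve of the pair $(p,q)$. The last two terms are sharp, for suitable finite-dimensional models, near every nonatomic pair. Under power-type bounds on $\A$, $\N$ and $\Roc$ we find the minimax order in $N$ and $M$, in the worst case over bounded kernels, and attain it adaptively without logarithmic factors. We also analyze a Nystr\"om version with landmarks taken from the sample of $q$.
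\end{abstract}

\section{Introduction}

This paper deals with the estimation of the Radon--Nikodym derivative $\beta=dq/dp$ from samples of the two measures. The derivative supplies the importance weights used in covariate shift adaptation and related tasks. Its direct estimation by regularized least squares in a reproducing kernel Hilbert space (RKHS) was analyzed in \cite{KSS,Giz,NZP}. Myleiko and Solodky \cite{MS} combined this method with Nystr\"om subsampling and treated derivatives of low smoothness, which are square integrable but lie outside the RKHS; see also \cite{MSS}. They proposed extending the approach to other loss functions, such as those in \cite{ZKP}.

This theory stops at square integrability, while the Radon--Nikodym theorem only gives an integrable function. The gap contains elementary examples: for $p=N(0,1)$ and $q=N(0,2)$ the derivative has infinite variance. The error bounds for the likelihood methods in \cite{Sug,NWJ} and the minimax results in \cite{Kpo,HM} concern bounded derivatives, for which the rate is governed by $\min\{N,M\}$. Unbounded derivatives are treated in \cite{XYH} under a tail condition of exponential type. The recent kernel method of \cite{LFSG} requires a moment of order greater than two, and a relative density ratio that belongs to the RKHS. We ask what accuracy is possible for an arbitrary derivative, and how many observations of each measure it takes.

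The function $\sqrt\beta$ is always square integrable, so we regularize a convex functional whose minimizer is $\sqrt\beta$. For the resulting estimator we prove
\begin{equation}\label{intro}
\E\int\Bigl(\sqrt{\tilde\beta}-\sqrt\beta\Bigr)^2dp\le C\left(\A(\alpha)+\frac{\N(\alpha)}M+\Roc\Bigl(\frac{\N(\alpha)}N\Bigr)\right)
\end{equation}
for all $q\ll p$, all sample sizes and all values $\alpha>0$ of the regularization parameter. The constant is absolute. The kernel only has to have finite trace and an RKHS containing a positive function. The quantity $\Roc(u)$ is the largest power against $q$ of a test of level $u$ for $p$. Thus the tails of $\beta$ enter the stochastic error only through the sample of $p$, and only through one value of the ROC curve. We prove lower bounds showing that this asymmetry belongs to the problem and not to the method.

Smoothness is measured by $\A(\alpha)$, the error of approximating $\sqrt\beta$ by \emph{nonnegative} elements of the RKHS. This is a restriction: for a general kernel we do not prove \eqref{intro} with sign-changing approximants. Section \ref{sec:smooth} relates $\A$ to the usual source conditions.

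Penalizing the square root of a density goes back to Good and Gaskins \cite{GG}; see \cite{EL} for rates in the one-sample problem and \cite{FTS} for an RKHS version with a known reference measure. Shrinkage by leverage is due to Forster and Warmuth \cite{FW}, and our add-one-point argument is related to those in \cite{FW,MG,MR}. For importance sampling with known weights, the role of the tail of $\beta$ in the required sample size was shown in \cite{CD}. To our knowledge, the bound \eqref{intro} and the matching lower bounds are new.

In Section 2 we state the problem and define the estimators. Section 3 collects the auxiliary statements and assumptions. Upper and lower error bounds are given in Sections 4 and 5. Section 6 treats Nystr\"om subsampling and its cost. The appendices contain the remaining proofs and two examples with derivatives of infinite variance.

\section{Problem setting}

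Let $p$ and $q$ be probability measures on a measurable space $\X$ with $dq=\beta\,dp$. We observe independent samples $x_1,\dots,x_N$ from $p$ and $x'_1,\dots,x'_M$ from $q$. We write $\|\cdot\|_t$ for the norm of $L_{t,p}=L_t(\X,p)$. The error of an estimator $\tilde\beta\ge0$ is the expected squared Hellinger distance between $\tilde\beta\,dp$ and $dq$,
$$
\Err(\tilde\beta)=\E\bigl\|\sqrt{\tilde\beta}-\sqrt\beta\bigr\|_2^2 .
$$
Since $\|\sqrt\beta\|_2=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{L1}
\E\|\tilde\beta-\beta\|_1\le2\,\Err(\tilde\beta)^{1/2}+\Err(\tilde\beta).
\end{equation}
So $\Err$ controls the bias of importance weighting for all bounded integrands at once.

\subsection{Reproducing kernel Hilbert space}

Let $\K$ be a measurable positive semidefinite kernel with separable RKHS $\HK$, and put $\K_x=\K(\cdot,x)$. Throughout the paper we assume that
\begin{equation}\label{standing}
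\int\K(x,x)\,dp(x)<\infty\qquad\text{and}\qquad \HK\text{ contains a strictly positive function.}
\end{equation}
The second condition can always be met by adding a constant to $\K$. Let $\kappa\in(0,\infty]$ satisfy $\K(x,x)\le\kappa^2$ for all $x$. Let $J_p\colon\HK\to L_{2,p}$ be the canonical embedding, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $T=J_p^*J_p=\int\K_x\otimes\K_x\,dp$. As usual,
$$
\N(\alpha)=\sum_j\frac{\lambda_j}{\lambda_j+\alpha},\qquad
\N_\infty(\alpha)=\sup_x\langle\K_x,(T+\alpha I)^{-1}\K_x\rangle_\HK .
$$
Note that $\N(\alpha)\le\N_\infty(\alpha)\le\kappa^2/\alpha$.

\subsection{Smoothness and tails}\label{sec:smooth}

\textbf{Smoothness.} For $\alpha>0$ put
\begin{equation}\label{A}
\A(\alpha)=\inf\bigl\{\|g-\sqrt\beta\|_2^2+\alpha\|g\|_\HK^2:\ g\in\HK,\ g\ge0\ \ q\text{-a.e.}\bigr\}.
\end{equation}
If $\sqrt\beta\in\HK$, then $\A(\alpha)\le\alpha\|\sqrt\beta\|_\HK^2$. Slower decay describes low smoothness.

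Without the sign constraint the infimum equals $\alpha\|(J_pJ_p^*+\alpha I)^{-1/2}\sqrt\beta\|_2^2$. Under the source condition $\sqrt\beta=\phi(J_pJ_p^*)\mu$, with $\phi^2$ increasing and concave, this is at most $\|\mu\|_2^2\phi^2(\alpha)$. Suppose that $\|g_+\|_\HK\le C\|g\|_\HK$ for all $g$, as for the Laplace kernel on the line. Then replacing $g$ by $g_+$ shows that the sign constraint costs only a constant factor. Appendix C bounds $\A$ in two examples with Gaussian and Sobolev kernels.

\medskip\noindent\textbf{Tails.} The ROC curve of the pair $(p,q)$ is
$$
\Roc(u)=\sup\Bigl\{\int\psi\,dq:\ 0\le\psi\le1,\ \int\psi\,dp\le u\Bigr\},\qquad u\ge0 .
$$
It is concave and nondecreasing, and $\min\{u,1\}\le\Roc(u)\le1$. In particular $\Roc(cu)\le c\Roc(u)$ for $c\ge1$. Absolute continuity gives $\Roc(u)\to0$ as $u\to0$. H\"older's inequality gives $\Roc(u)\le\|\beta\|_tu^{1-1/t}$ for $1<t\le\infty$.

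\subsection{Regularization scheme}

For $\beta>0$ the function $f\mapsto f^2-2\beta\log f$ is minimized at $f=\sqrt\beta$. We regularize the empirical version of its integral.

It is convenient to use samples of Poisson size. Put $N_0=N/2$ and $M_0=M/2$, and draw independent Poisson variables $N'$ and $M'$ with means $N_0$ and $M_0$. If $N'>N$ or $M'>M$, set $\tilde\beta_\alpha=0$. Otherwise let
$$
\hat T=\frac1{N_0}\sum_{i\le N'}\K_{x_i}\otimes\K_{x_i},\qquad A=\hat T+\alpha I,
$$
and let $\hat f$ minimize
\begin{equation}\label{functional}
\frac1{N_0}\sum_{i\le N'}f(x_i)^2-\frac2{M_0}\sum_{j\le M'}\log f(x'_j)+\alpha\|f\|_\HK^2
\end{equation}
over those $f\in\HK$ that are positive at $x'_1,\dots,x'_{M'}$. This set is open and convex, and it is nonempty by \eqref{standing}. Extended by $+\infty$, the functional is strongly convex and lower semicontinuous. Hence $\hat f$ exists, is unique, and satisfies
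\begin{equation}\label{euler}
A\hat f=\frac1{M_0}\sum_{j\le M'}\frac{\K_{x'_j}}{\hat f(x'_j)} .
\end{equation}
Without the denominators $\hat f(x'_j)$ this is the linear equation studied in \cite{KSS,NZP,MS}. Finally, define
\begin{equation}\label{estimator}
\ell(x)=\langle\K_x,A^{-1}\K_x\rangle_\HK,\qquad h(x)=\frac{\ell(x)}{N_0+\ell(x)},\qquad
\tilde\beta_\alpha(x)=\bigl((1-h(x))\,\hat f_+(x)\bigr)^2 .
\end{equation}
The factor $1-h$ damps the estimate where the sample of $p$ carries little information.

\subsection{Nystr\"om subsampling}\label{sec:nys}

Let $\z=\{z_1,\dots,z_m\}\subset\X$ be a set of landmarks, and let $P_\z$ be the orthogonal projection onto the span of $\K_{z_1},\dots,\K_{z_m}$. This projection does not preserve nonnegativity. To restore it we use the power function as an extra feature. Put
$$
\pi_\z(x)=\|(I-P_\z)\K_x\|_\HK,\qquad G=\{x:\pi_\z(x)^2\le\alpha\},
$$
and define a feature map into $\operatorname{Range}(P_\z)\oplus\R^2$ by
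$$
\Phi(x)=\bigl(P_\z\K_x,\ \pi_\z(x),\ 0\bigr)\quad(x\in G),\qquad
\Phi(x)=\bigl(0,\ 0,\ \K(x,x)^{1/2}\bigr)\quad(x\notin G).
$$
We denote by $\tilde\beta_{\alpha,\z}$ the estimator \eqref{estimator} for the kernel $\K^\z(x,y)=\langle\Phi(x),\Phi(y)\rangle$, whose rank is at most $m+2$.

To select the landmarks we scan $M$ further observations of $q$, which can be obtained by splitting the sample. Starting from $\z=\emptyset$, we use the rule
\begin{equation}\label{rule}
\text{append the current observation $y$ to $\z$ if and only if }\ \pi_\z(y)^2>\alpha .
\end{equation}
This is the approximate linear dependence rule of \cite{EMM}. Placing the kernel centers at observations of $q$ is customary since \cite{Sug}.

\section{Auxiliary statements and assumptions}

In this section the two samples are extended to infinite i.i.d.\ sequences, and $\hat f,\ell,h$ are defined for all values of $N'$ and $M'$. Then $\sum_{i\le N'}\delta_{x_i}$ and $\sum_{j\le M'}\delta_{x'_j}$ are independent Poisson processes with intensities $N_0p$ and $M_0q$.

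\begin{proposition}[Mecke equation {\cite[Theorem 4.1]{LP}}]\label{mecke}
If $\Pi$ is a Poisson process with finite intensity measure $\mu$ and $F\ge0$ is measurable, then
$\E\int F(x,\Pi)\,d\Pi(x)=\int\E F(x,\Pi+\delta_x)\,d\mu(x)$.
\end{proposition}

For $k>0$ we write
\begin{equation}\label{Theta}
\Theta(k)=\min\left\{\Roc\Bigl(\frac kN\Bigr),\ \frac{\kappa^2}{\alpha N}\,\Roc\Bigl(\frac{\alpha k}{\kappa^2}\Bigr)\right\},
\end{equation}
where the second entry is omitted if $\kappa=\infty$.

\begin{lemma}\label{leverage}
We have $\ \E\int h\,dp\le\N(\alpha)/N_0\ $ and $\ \E\int h\,dq\le2\Theta(\N(\alpha))$.
\end{lemma}

\begin{lemma}\label{stability}
Fix $x\in\X$. Let $a(x)$ be the value at $x$ of the minimizer of \eqref{functional} after $x$ is appended to the first sum. Let $b(x)$ be the same value after $x$ is appended to the second sum instead. The factors $N_0$ and $M_0$ are kept unchanged. Then $a(x)$ lies between $(1-h(x))\hat f(x)$ and $\hat f(x)$, and
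$$
b(x)>0,\qquad 0\le b(x)-\hat f(x)\le\frac{\ell(x)}{M_0\,b(x)} .
$$
\end{lemma}

\begin{lemma}\label{scalar}
Let $a,f,g\in\R$, $b>0$, $r,\delta\ge0$ and $0\le h<1$. Suppose that $a$ lies between $(1-h)f$ and $f$, that $0\le b-f\le\delta^2/b$, and that $g\ge0$ if $r>0$. Then, with $\omega=hr^2+(1-h)\delta^2$,
$$
r^2\Bigl(\frac gb-1\Bigr)+a(a-g)\ \ge\ \frac12(a-g)^2-9(g-r)^2-8\omega .
$$
\end{lemma}

The next lemma is an application of Assouad's method; see \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{assouad}
Let $q_0\ll p_0$, and let $B_1^\pm,\dots,B_k^\pm$ be $2k$ disjoint sets, each of $p_0$-measure $a_p$ and $q_0$-measure $a_q$. For $0<t\le1/2$ and $\epsilon\in\{-1,1\}^k$ put $\chi_\epsilon=1+t\sum_j\epsilon_j(\one_{B_j^+}-\one_{B_j^-})$. Consider one of the families of pairs
\begin{itemize}
\item[\rm(I)] $(\chi_\epsilon p_0,\,q_0)$, where $Na_pt^2\le1/16$;
\item[\rm(II)] $(p_0,\,\chi_\epsilon q_0)$, where $Ma_qt^2\le1/16$.
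\end{itemize}
Then every estimator, randomized or not, has $\Err\ge ka_qt^2/8$ for some pair of the family.
\end{lemma}

Lemmas \ref{leverage}--\ref{assouad} are proved in Appendix A. The following known result is used only in Corollary \ref{embedding}.

\begin{proposition}[{see \cite[Proposition 8]{RCR}}]\label{conc}
There is an absolute constant $C_0$ with the following property. Let $\kappa<\infty$, $0<\alpha\le\|T\|$, $0<\delta<1$ and $n\ge C_0(1+\N_\infty(\alpha))\log\frac{8\kappa^2}{\alpha\delta}$. Then, with probability at least $1-\delta$, the operator $T_n=n^{-1}\sum_{i\le n}\K_{x_i}\otimes\K_{x_i}$ satisfies $T_n+\alpha I\succeq\frac12(T+\alpha I)$.
\end{proposition}

Our main bound needs nothing beyond \eqref{standing}. To turn it into rates we use power-type conditions.

\begin{assumption}\label{power}
We have $\kappa=1$. There are $D\ge1$, $0<2s\le\gamma\le1$ and $0<\eta\le1$ such that, for all $\alpha,u\in(0,1]$,
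$$
\A(\alpha)\le D\alpha^{2s},\qquad\N(\alpha)\le D\alpha^{-\eta},\qquad\Roc(u)\le Du^\gamma .
$$
\end{assumption}

The requirement $\gamma\ge2s$ loses no generality. Indeed, if $0\le\psi\le1$ and $\int\psi\,dp\le u$, then $\int\psi\,dq\le2\|g-\sqrt\beta\|_2^2+2u\|g\|_\HK^2$ for every $g\in\HK$. Hence $\Roc(u)\le2\A(u)$. So $\gamma=2s$ amounts to no tail condition at all, while $\gamma=1$ means that $\beta$ is bounded. Values $\gamma\le1/2$ allow infinite variance.

Below, $C$ and $c$ denote positive constants. They are absolute, except that under Assumption \ref{power} they may depend on $D,s,\eta,\gamma$, and in the examples they may depend on the data of the example.

\section{Upper error bounds}

\begin{theorem}\label{main}
Assume \eqref{standing}. For all $q\ll p$, all $N,M\ge1$ and all $\alpha>0$,
\begin{equation}\label{mainbound}
\Err(\tilde\beta_\alpha)\le104\left(\A(\alpha)+\frac{\N(\alpha)}M+\Theta(\N(\alpha))\right).
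\end{equation}
In particular, \eqref{intro} holds with $C=104$.
\end{theorem}

\begin{proof}
Write $r=\sqrt\beta$ and $\N=\N(\alpha)$, and fix $g\in\HK$ with $g\ge0$ $q$-a.e. In Steps 1--3 we work with the Poisson processes of Section 3.

\smallskip\noindent\textbf{Step 1 (Averaging the Euler equation).}
The inner product of \eqref{euler} with $g-\hat f$ gives
$$
\frac1{M_0}\sum_{j\le M'}\Bigl(\frac{g(x'_j)}{\hat f(x'_j)}-1\Bigr)
+\frac1{N_0}\sum_{i\le N'}\hat f(x_i)\bigl(\hat f(x_i)-g(x_i)\bigr)
=\alpha\langle\hat f,g-\hat f\rangle_\HK\le\frac\alpha4\|g\|_\HK^2 .
$$
The terms of the first sum are at least $-1$, and those of the second are at least $-g(x_i)^2/4$. These lower bounds are integrable. We may therefore apply Proposition \ref{mecke} to each sum, conditionally on the other process. With $a$ and $b$ from Lemma \ref{stability} we obtain
\begin{equation}\label{averaged}
\E\int\Bigl[r^2\Bigl(\frac gb-1\Bigr)+a(a-g)\Bigr]dp\le\frac\alpha4\|g\|_\HK^2 .
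\end{equation}

\noindent\textbf{Step 2 (The distance from $a$ to $g$).}
By Lemma \ref{stability}, Lemma \ref{scalar} applies at $p$-almost every $x$ with $f=\hat f(x)$ and $\delta^2=\ell(x)/M_0$. Since $(1-h)\ell=N_0h$, we have $\omega=h\beta+hN_0/M_0$. By Lemma \ref{leverage},
$$
\Omega:=\E\int\omega\,dp\le\E\int h\,dq+\frac{2\N}M .
$$
Integrating the inequality of Lemma \ref{scalar} and using \eqref{averaged}, we get
\begin{equation}\label{atog}
\E\|a-g\|_2^2\le\frac\alpha2\|g\|_\HK^2+18\|g-r\|_2^2+16\,\Omega .
\end{equation}

\noindent\textbf{Step 3 (Passing to the estimator).}
Put $F=(1-h)\hat f_+$. Lemma \ref{stability} gives $F\le a_+\le\hat f_+$. Hence $F=\theta a_+$ for some $\theta\in[1-h,1]$, and
$$
|F-r|\le\theta|a_+-r|+(1-\theta)r\le|a-g|+|g-r|+hr .
$$
We square this inequality, note that $h^2r^2\le\omega$, and apply \eqref{atog}. The result is
$$
\E\|F-r\|_2^2\le\tfrac32\alpha\|g\|_\HK^2+57\|g-r\|_2^2+51\,\Omega .
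$$

\noindent\textbf{Step 4 (Fixed sample sizes).}
By Chebyshev's inequality, the event that $N'>N$ or $M'>M$ has probability at most $2/N+2/M$. On this event the loss equals $1$. Outside it, $\tilde\beta_\alpha=F^2$. Taking the infimum over $g$, we find
\begin{equation}\label{fine}
\Err(\tilde\beta_\alpha)\le57\A(\alpha)+51\,\E\int h\,dq+\frac{102\,\N}M+\frac2N+\frac2M .
\end{equation}
It remains to absorb the last two terms. For any $g$, the expression in \eqref{A} is at least $(1-\|g\|_2)^2+\alpha\|g\|_2^2/\lambda_1\ge\alpha/(\alpha+\lambda_1)$. Therefore
\begin{equation}\label{atleastone}
\A(\alpha)+\N\ge1 .
\end{equation}
Also $\Theta(\N)\ge\min\{1,\N/N\}$, because $\Roc(u)\ge\min\{u,1\}$ and $\alpha\N\le\kappa^2$. Consequently $1/M\le\A(\alpha)+\N/M$ and $1/N\le\A(\alpha)+\Theta(\N)$. Now \eqref{mainbound} follows from \eqref{fine} and Lemma \ref{leverage}.
\end{proof}

The first consequence is that one fixed kernel recovers every derivative.

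\begin{corollary}\label{universal}
Let $\X\subset\R^d$ be a Borel set, $\kappa<\infty$ and $\one\in\HK$. Suppose that every compactly supported continuous function on $\R^d$ is a uniform limit on $\X$ of elements of $\HK$. If $\alpha\to0$ and $\alpha\min\{N,M\}\to\infty$, then $\E\|\tilde\beta_\alpha-\beta\|_1\to0$ for all $q\ll p$.
\end{corollary}

\begin{proof}
Approximate $\sqrt\beta$ in $L_{2,p}$ by a nonnegative compactly supported continuous function. Approximate that function uniformly within $\delta$ by some $g\in\HK$. Then $g+\delta$ is admissible in \eqref{A}, and it follows that $\A(\alpha)\to0$. The other two terms of \eqref{intro} tend to zero because $\N(\alpha)\le\kappa^2/\alpha$. Apply \eqref{L1}.
\end{proof}

To state the rates, put
\begin{equation}\label{rate}
\xi=\min\Bigl\{\eta+\frac{2s}\gamma,\ \ 2s+1-\gamma(1-\eta)\Bigr\},\qquad
\varepsilon_{N,M}=M^{-\frac{2s}{2s+\eta}}+N^{-\frac{2s}\xi}.
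\end{equation}
Both entries of the minimum are at least $2s+\eta$, with equality exactly when $\gamma=1$. Both are also greater than $2s/\gamma$; for the second entry the difference is $(1-\gamma)(1-2s/\gamma)+\gamma\eta$.

\begin{corollary}\label{rates}
Under Assumption \ref{power}, the choice $\alpha=\alpha_*:=\max\{M^{-1/(2s+\eta)},N^{-1/\xi}\}$ gives $\Err(\tilde\beta_\alpha)\le C\varepsilon_{N,M}$.
\end{corollary}

\begin{proof}
We have $1/M\le\alpha^{2s+\eta}$, so $\N(\alpha)/M\le D\alpha^{2s}$. We also have $1/N\le\alpha^\xi$, so
$$
\Theta(\N(\alpha))\le C\min\bigl\{\alpha^{\gamma(\xi-\eta)},\ \alpha^{\xi-1+\gamma(1-\eta)}\bigr\}.
$$
By the definition of $\xi$, one of these two exponents equals $2s$. Theorem \ref{main} gives $\Err(\tilde\beta_\alpha)\le C\alpha^{2s}$.
\end{proof}

The parameters $s,\eta,\gamma$ need not be known, because the same scheme can aggregate estimators.

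\begin{corollary}\label{adaptive}
Let $\hat\beta_1,\dots,\hat\beta_J\ge0$ be bounded estimators that are independent of the samples. Let $\tilde\beta$ be the estimator \eqref{estimator} with $\alpha=1/M$ and the kernel $1+\sum_j(\hat\beta_j(x)\hat\beta_j(y))^{1/2}$. Then
$$
\Err(\tilde\beta)\le104\left(\min_j\Err(\hat\beta_j)+\frac{J+2}M+\Roc\Bigl(\frac{J+1}N\Bigr)\right).
$$
In particular, take $J=\lceil\log^2(2\min\{N,M\})\rceil$, compute $\hat\beta_j=\tilde\beta_{2^{-j}}$ from one half of each sample, and aggregate on the other half. Under Assumption \ref{power} the error is at most $C\varepsilon_{N,M}$.
\end{corollary}

\begin{proof}
Condition on the $\hat\beta_j$. The new kernel has effective dimension at most $J+1$. Each $\hat\beta_j^{1/2}$ is a nonnegative element of its RKHS of norm at most $1$. So the first claim follows from Theorem \ref{main}.

For large $\min\{N,M\}$ the grid contains a value within a factor $2$ of $\alpha_*$. Moreover, $J/M+(J/N)^\gamma\le C\varepsilon_{N,M}$ because $2s/\xi<\gamma$. Bounded values of $\min\{N,M\}$ are absorbed in the constant.
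\end{proof}

The analysis in \cite{NZP,MS} rests on a source condition for the kernel, which bounds $\N_\infty$. When such a bound is available, it can replace the ROC curve.

\begin{corollary}\label{embedding}
Let $\kappa<\infty$, $0<\alpha\le\|T\|$ and $N\ge4C_0(1+\N_\infty(\alpha))\log(8\kappa^2N/\alpha)$. Then, for all $q\ll p$,
$$
\Err(\tilde\beta_\alpha)\le C\left(\A(\alpha)+\frac{\N(\alpha)}M+\frac{\N_\infty(\alpha)}N\right).
$$
\end{corollary}

\begin{proof}
By Chebyshev's inequality, $N'\ge N/4$ with probability at least $1-8/N$. Given such an $N'$, apply Proposition \ref{conc} with $\delta=1/N$. Thus, with probability at least $1-9/N$, we have $A\succeq\frac14(T+\alpha I)$ and hence $h\le8\N_\infty(\alpha)/N$. It follows that $\E\int h\,dq\le(8\N_\infty(\alpha)+9)/N$. Insert this into \eqref{fine} and use \eqref{atleastone}.
\end{proof}

\begin{remark}
The bounds in \cite{MS} concern the error of $\beta$ itself under a source condition on $\beta$. They require $\beta\in L_{2,p}$ and $\alpha\ge CN^{-1}\log N$. Theorem \ref{main} uses a different metric and measures the smoothness of $\sqrt\beta$, so it does not contain those bounds. On the other hand, it applies to every derivative and every $\alpha$. The latter matters at low smoothness: if $2s<\gamma(1-\eta)$, then $\xi<1$, and for $M=N$ the parameter $\alpha_*$ is polynomially smaller than $1/N$.
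\end{remark}

\section{Lower error bounds}

We first show that the stochastic terms in \eqref{intro} are sharp for every tail behavior.

\begin{theorem}\label{local}
Let $p_0$ be nonatomic, let $q_0\ll p_0$ have derivative $\beta_0$ and ROC curve $\Roc_0$, and let $1\le k\le\min\{N,M\}$. There is a function space $V\ni\sqrt{\beta_0}$ of dimension at most $4k$ with the following property. Let $\mathcal U$ be the set of pairs $(p,q)$ such that $\sqrt{dq/dp}\in V$ and both $dp/dp_0$ and $dq/dq_0$ take values in $[1/2,3/2]$. Then
$$
\frac1{512}\left(\frac kM+\Roc_0\Bigl(\frac kN\Bigr)\right)\le
\inf_{\tilde\beta}\sup_{(p,q)\in\mathcal U}\Err(\tilde\beta)
\le C\left(\frac kM+\Roc_0\Bigl(\frac kN\Bigr)\right),
$$
where the infimum is over all estimators.
\end{theorem}

\begin{proof}
\textbf{Step 1 (The model).}
Since $p_0$ is nonatomic, the Neyman--Pearson lemma gives a set $B$ with $p_0(B)=k/N$ and $q_0(B)=\Roc_0(k/N)$. By Lyapunov's convexity theorem, $B$ splits into sets $E_1,\dots,E_{2k}$ of equal $p_0$-measure and equal $q_0$-measure. Split $\X\setminus B$ in the same way into $E_{2k+1},\dots,E_{4k}$. Let $V$ be the span of the functions $\varphi_i=\sqrt{\beta_0}\,\one_{E_i}$.

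\smallskip\noindent\textbf{Step 2 (Lower bound).}
Apply Lemma \ref{assouad}(I) to the sets $E_1,\dots,E_{2k}$ with $t=1/4$. Here $a_p=1/(2N)$ and $a_q=\Roc_0(k/N)/(2k)$, so the lemma gives the bound $\Roc_0(k/N)/256$.

Next apply Lemma \ref{assouad}(II) to the sets $E_i\cup E_{2k+i}$ with $t^2=k/(16M)$. Here $a_q=1/(2k)$, so the bound is $k/(256M)$. Both families lie in $\mathcal U$, and we average the two bounds.

\smallskip\noindent\textbf{Step 3 (Upper bound).}
Use Theorem \ref{main} with $\K(x,y)=1+\sum_i\varphi_i(x)\varphi_i(y)$ and $\alpha=1/M$. For a pair in $\mathcal U$ we can write $\sqrt\beta=\sum_ic_i\varphi_i$ with $0\le c_i\le\sqrt3$. Hence $\A(\alpha)\le12k/M$. Moreover $\N(\alpha)\le4k+1$ and $\Roc\le3\Roc_0$.
\end{proof}

Next we show that the rate \eqref{rate} is minimax.

\begin{theorem}\label{minimax}
There is a kernel on a countable set, with $\kappa=1$ and satisfying \eqref{standing}, such that for all $0<2s\le\gamma\le1$, $0<\eta\le1$, $D\ge19$ and $N,M\ge1$,
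$$
c\,\varepsilon_{N,M}\le\inf_{\tilde\beta}\sup_{(p,q)}\Err(\tilde\beta)\le C\varepsilon_{N,M}.
$$
Here the supremum is over all pairs satisfying Assumption \ref{power}.
\end{theorem}

The proof is given in Appendix B.

\begin{remark}
For $\gamma=1$ we recover the familiar order $\min\{N,M\}^{-2s/(2s+\eta)}$. For every $\gamma<1$ the exponent of $M$ is unchanged, while that of $N$ is strictly worse. The two samples are balanced when $N\asymp M^{\xi/(2s+\eta)}$. With no tail condition, that is, for $\gamma=2s$, the order is
$$
M^{-2s/(2s+\eta)}+N^{-2s/(1+2s\eta)} .
$$
\end{remark}

\section{Computational cost}

Unbounded derivatives thus call for a large sample of $p$, and it is important that the cost be linear in $N$.

With $m\ge1$ landmarks, the rule \eqref{rule} can be carried out by an incremental Cholesky factorization. Selecting the landmarks, computing the features $\Phi$, and assembling and factorizing $A$ take $O((N+M)m)$ kernel evaluations and $O((N+M)m^2)$ arithmetic operations. What remains of \eqref{functional} is a smooth convex problem in $m+2$ variables, whose size does not depend on $N$. One Newton step for it costs $O(Mm^2)$, and one evaluation of $\tilde\beta_{\alpha,\z}$ costs $O(m^2)$. Our error bounds refer to the exact minimizer.

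\begin{theorem}\label{nystrom}
Assume \eqref{standing}, and let $\z$ be independent of the samples. Then
$$
\Err(\tilde\beta_{\alpha,\z})\le C\left(\A(\alpha)+\frac{\N(\alpha)+2}M+\Theta(\N(\alpha)+2)+\E\,q(\X\setminus G)\right).
$$
If $\z$ is selected by the rule \eqref{rule}, then $\E\,q(\X\setminus G)\le\E m/M$ and, for every $\tau>0$,
\begin{equation}\label{count}
\E m\le M\,q(\beta>\tau)+\sum_j\log_2\Bigl(1+\frac{M\tau\lambda_j}\alpha\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1 (The kernel $\K^\z$).}
Condition on $\z$, and note that $\K^\z(x,x)=\K(x,x)$. For $g\in\HK$ put
$$
g^\z=\bigl(P_\z g+\|(I-P_\z)g\|_\HK\,\pi_\z\bigr)\one_G .
$$
This function belongs to the RKHS of $\K^\z$, with norm at most $\|g\|_\HK$. Since $|g-P_\z g|\le\|(I-P_\z)g\|_\HK\,\pi_\z$, we have
$$
0\le g^\z-g\le2\sqrt\alpha\,\|g\|_\HK\qquad\text{on }G .
$$
If $g>0$, then $g^\z(x)+\K(x,x)^{1/2}\one_{\X\setminus G}(x)>0$, so $\K^\z$ satisfies \eqref{standing}. If $g\ge0$ $q$-a.e., then so is $g^\z$, and
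$$
\|g^\z-\sqrt\beta\|_2^2\le q(\X\setminus G)+2\|g-\sqrt\beta\|_2^2+8\alpha\|g\|_\HK^2 .
$$
Hence the quantity \eqref{A} for $\K^\z$ is at most $9\A(\alpha)+q(\X\setminus G)$.

The compression of $\int\Phi\otimes\Phi\,dp$ to $\operatorname{Range}(P_\z)$ is dominated by $P_\z TP_\z$, and this subspace has codimension $2$. By eigenvalue interlacing, the effective dimension of $\K^\z$ is at most $\N(\alpha)+2$. The first claim now follows from Theorem \ref{main}.

\smallskip\noindent\textbf{Step 2 (The mass outside $G$).}
The set $G$ only grows during the scan. Each of the $M$ observations is therefore accepted with probability at least $\E\,q(\X\setminus G)$, where $G$ is the final set. Summation gives $\E m\ge M\,\E\,q(\X\setminus G)$.

\smallskip\noindent\textbf{Step 3 (The number of landmarks).}
On average, at most $Mq(\beta>\tau)$ landmarks have $\beta>\tau$. Let $S$ be the set of the remaining landmarks, and let $\Gamma$ be their Gram matrix. By \eqref{rule}, each $\K_y$ with $y\in S$ has squared distance greater than $\alpha$ from the span of the earlier ones. So $\det(\Gamma/\alpha)\ge1$. Applying $1+t\ge2\sqrt t$ to the eigenvalues gives $\det(I+\Gamma/\alpha)\ge2^{|S|}$.

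Let $(e_j)$ be an orthonormal eigenbasis of $T$ in $\HK$. Jensen's inequality for spectral measures yields
$$
|S|\le\tr\log_2\Bigl(I+\frac1\alpha\sum_{y\in S}\K_y\otimes\K_y\Bigr)\le\sum_j\log_2\Bigl(1+\frac1\alpha\sum_{y\in S}e_j(y)^2\Bigr).
$$
Finally, $\E\sum_{y\in S}e_j(y)^2\le M\int_{\{\beta\le\tau\}}e_j^2\,dq\le M\tau\lambda_j$. A second use of Jensen's inequality proves \eqref{count}.
\end{proof}

\begin{corollary}\label{cost}
Let Assumption \ref{power} hold, let $M=N$ and $\alpha=N^{-1/\xi}$, and suppose that
\begin{equation}\label{range}
\eta\Bigl(1+\frac1\gamma+\frac1\xi\Bigr)\le1-\frac{2s}\xi .
\end{equation}
Then the rule \eqref{rule} gives $\Err(\tilde\beta_{\alpha,\z})\le C\varepsilon_{N,N}$, and the expected number of kernel evaluations is $O(N^{2-2s/\xi})$.
\end{corollary}

\begin{proof}
Take $\tau=N^{1/\gamma}$. Since $p(\beta>\tau)\le1/\tau$, we have $Nq(\beta>\tau)\le N\Roc(1/\tau)\le D$. For $t\le1$,
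$$
\sum_j\log(1+\lambda_j/t)=\int_t^\infty\N(u)\,\frac{du}u\le Ct^{-\eta}.
$$
So \eqref{count} and \eqref{range} give $\E m\le CN^{\eta(1+1/\gamma+1/\xi)}\le CN^{1-2s/\xi}$. Now apply Theorem \ref{nystrom} and argue as in Corollary \ref{rates}.
\end{proof}

For fixed $\gamma<1$ and a fixed ratio $s/\eta$, however small, condition \eqref{range} holds once $\eta$ is small enough. Outside this range we do not claim that subsampling preserves the minimax order.

\section{Conclusion}

A convex regularization of $\sqrt\beta$, followed by shrinkage, recovers Radon--Nikodym derivatives in the Hellinger metric without moment or embedding assumptions. Its stochastic error is at most of order $\N(\alpha)/M+\Roc(\N(\alpha)/N)$, and in general no method does better. Two questions remain open. The first is whether a computationally feasible estimator satisfies \eqref{intro} without the sign constraint in \eqref{A}. The second is whether our bounds in expectation can be replaced by bounds with logarithmic dependence on the confidence level.

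\appendix

\section{Appendix. Proofs of the auxiliary statements}

\noindent\textbf{Proof of Lemma \ref{leverage}.}
By the Sherman--Morrison formula,
$$
\bigl\langle\K_x,(A+N_0^{-1}\K_x\otimes\K_x)^{-1}\K_x\bigr\rangle_\HK=\frac{\ell(x)}{1+\ell(x)/N_0}=N_0h(x).
$$
Hence Proposition \ref{mecke} gives
$$
N_0\,\E\int h\,dp=\E\,\frac1{N_0}\sum_{i\le N'}\langle\K_{x_i},A^{-1}\K_{x_i}\rangle_\HK=\E\tr\bigl(\hat T(\hat T+\alpha I)^{-1}\bigr).
$$
We compute the trace in an eigenbasis $(e_j)$ of $T$ and put $t_j=\langle e_j,\hat Te_j\rangle_\HK$. The function $t/(t+\alpha)$ is concave, so the $j$-th diagonal entry is at most $t_j/(t_j+\alpha)$. Since $\E t_j=\lambda_j$, its expectation is at most $\lambda_j/(\lambda_j+\alpha)$. This proves the first inequality.

The function $\bar h=\E h$ takes values in $[0,1]$ and satisfies $\int\bar h\,dp\le2\N(\alpha)/N$. So $\int\bar h\,dq\le2\Roc(\N(\alpha)/N)$. If $\kappa<\infty$, then also $\bar h\le\varrho:=\kappa^2/(\alpha N_0)$. Taking $\psi=\bar h/\varrho$ in the definition of $\Roc$ gives $\int\bar h\,dq\le\varrho\,\Roc(\alpha\N(\alpha)/\kappa^2)$. \qed

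\medskip\noindent\textbf{Proof of Lemma \ref{stability}.}
For $u$ in the domain of \eqref{functional}, put $\Psi(u)=Au-M_0^{-1}\sum_j\K_{x'_j}/u(x'_j)$. By \eqref{euler}, $\Psi(\hat f)=0$. Since $t\mapsto-1/t$ is increasing on $(0,\infty)$,
\begin{equation}\label{monotone}
\langle\Psi(u),u-\hat f\rangle_\HK\ge\langle A(u-\hat f),u-\hat f\rangle_\HK\ge\frac{(u(x)-\hat f(x))^2}{\ell(x)} .
\end{equation}
The last step is the Cauchy--Schwarz inequality, and $\ell(x)>0$ by \eqref{standing}. We abbreviate the values at $x$ by $f,a,b,\ell$.

The minimizer $u$ that defines $b$ satisfies $b>0$ and $\Psi(u)=\K_x/(M_0b)$. So \eqref{monotone} reads $(b-f)^2\le\ell(b-f)/(M_0b)$, which proves the claim about $b$.

The minimizer $u$ that defines $a$ satisfies $\Psi(u)=-a\K_x/N_0$. So $(f-a)^2\le\ell a(f-a)/N_0$. This means that $f=a(1+\theta\ell/N_0)$ for some $\theta\in[0,1]$. It remains to note that $(1+\ell/N_0)^{-1}=1-h$. \qed

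\medskip\noindent\textbf{Proof of Lemma \ref{scalar}.}
Denote the left-hand side by $\Xi$.

Suppose first that $|g-r|\ge r/2$, or $h\ge1/2$, or $\delta\ge r/2$. Each of these implies $r^2\le4(g-r)^2+4\omega$. We have $r^2g/b\ge0$ and $a(a-g)\ge\frac12(a-g)^2-\frac12g^2$. Since $\frac12g^2\le r^2+(g-r)^2$,
$$
\Xi\ge\tfrac12(a-g)^2-(g-r)^2-2r^2\ge\tfrac12(a-g)^2-9(g-r)^2-8\omega .
$$

Now suppose that $r/2<g<3r/2$, $h<1/2$ and $\delta<r/2$. We claim that
$$
\frac{r^2}b=2r-b+\frac{(r-b)^2}b\ge2r-f-\frac{2\delta^2}r .
$$
Indeed, if $b\le r/2$, then $(r-b)^2/b\ge\delta^2/b\ge b-f$. If $b>r/2$, then $b-f\le2\delta^2/r$. Multiplying the claim by $g$, we obtain
$$
\Xi\ge2rg-fg-3\delta^2-r^2+a^2-ag=(a-g)^2-(g-r)^2-g(f-a)-3\delta^2 .
$$
Next, $|f-a|\le h|f|\le2h|a|$. Therefore
$$
g|f-a|\le2hg|a-g|+2hg^2\le\tfrac12(a-g)^2+3hg^2\le\tfrac12(a-g)^2+7hr^2 .
$$
Finally, $3\delta^2\le6(1-h)\delta^2$. Thus $\Xi\ge\frac12(a-g)^2-(g-r)^2-7\omega$. \qed

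\medskip\noindent\textbf{Proof of Lemma \ref{assouad}.}
We use the inequalities
$$
t^2\le\bigl(\sqrt{1+t}-\sqrt{1-t}\bigr)^2\le2t^2,\qquad\bigl((1-t)^{-1/2}-(1+t)^{-1/2}\bigr)^2\ge t^2 .
$$
Let $\epsilon$ and $\epsilon'$ differ only in coordinate $j$. The squared Hellinger distance is subadditive over products. So the squared distance between the two laws of the data is at most $4Na_pt^2$ in case (I), and at most $4Ma_qt^2$ in case (II). In both cases the total variation distance is at most $1/2$.

Let $\beta_\epsilon$ be the derivative of the pair indexed by $\epsilon$, and put
$$
L_j(\epsilon)=\int_{B_j^+\cup B_j^-}\Bigl(\sqrt{\tilde\beta}-\sqrt{\beta_\epsilon}\Bigr)^2dp_0 .
$$
The triangle inequality gives $L_j(\epsilon)+L_j(\epsilon')\ge a_qt^2$. Hence $\E_\epsilon L_j(\epsilon)+\E_{\epsilon'}L_j(\epsilon')\ge a_qt^2/2$. The reference measure of each pair is at least $p_0/2$, so the loss is at least $\frac12\sum_jL_j(\epsilon)$. Averaging over $\epsilon$ gives $ka_qt^2/8$. \qed

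\section{Appendix. Proof of Theorem \ref{minimax}}

The upper bound is Corollary \ref{rates}. For the lower bound, let $\X$ be the disjoint union of a point $o$ and countably infinite sets $\X_0,\X_1,\dots$. Put $\K(o,o)=1$ and
$$
\K(x,y)=\tfrac12\bigl(1+2^{-l}\one_{\{x=y\}}\bigr)\quad\text{for }x,y\in\X_l,
$$
and let $\K=0$ otherwise. Then $\K(x,x)\le1$, and the positive function $\one_{\{o\}}+\sum_l2^{-l}\one_{\X_l}$ belongs to $\HK$.

\smallskip\noindent\textbf{Step 1 (A family of admissible pairs).}
Let $k\ge1$ be an integer and $\lambda=k^{-1/\eta}$. Take $a_p\in[\lambda/4,1/(4k)]$ and put
$$
w=2ka_p\le\tfrac12,\qquad v=\tfrac12w^\gamma,\qquad a_q=\frac v{2k}.
$$
Choose $l\ge0$ with $\lambda/8<2^{-l}a_p\le\lambda/4$. Let $p_0$ and $q_0$ give masses $a_p$ and $a_q$ to each of $2k$ points of $\X_l$, and the remaining mass to $o$. These $2k$ points serve as the sets $B_j^\pm$. We claim that if $0<t\le1/2$ and
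\begin{equation}\label{tcond}
vt^2\le\lambda^{2s},
\end{equation}
then all the pairs $(\chi_\epsilon p_0,q_0)$ and $(p_0,\chi_\epsilon q_0)$ satisfy Assumption \ref{power} with $D=19$. Let $\alpha,u\le1$.

\emph{Effective dimension.} On the support, the kernel is the sum of a kernel of rank two and a diagonal kernel. The integral operator of the latter has $2k$ eigenvalues, each at most $\lambda$. Hence $\N(\alpha)\le2+2k(\lambda/\alpha)^\eta\le4\alpha^{-\eta}$.

\emph{ROC curve.} We have $\beta(o)\le2$. On the $2k$ points, whose total $q$-mass is $v$, we have $\beta\le w^{\gamma-1}$. Hence $\Roc(u)\le2u+\min\{w^{\gamma-1}u,w^\gamma\}\le3u^\gamma$.

\emph{Smoothness.} On the support we can write $\sqrt\beta=g_1+g_2+g_3$, where $g_1=\beta(o)^{1/2}\one_{\{o\}}$ and $g_2=(v/w)^{1/2}\one_{\X_l}$. The function $g_3$ is supported on the $2k$ points, and $|g_3|\le t(v/w)^{1/2}$. Therefore
$$
\|g_1\|_\HK^2\le2,\qquad\|g_1+g_2\|_\HK^2\le2+\frac{2v}w,\qquad
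\|g_1+g_2+g_3\|_\HK^2\le2+\frac{2v}w+\frac{16vt^2}\lambda .
$$
These three functions are nonnegative. Their squared distances to $\sqrt\beta$ in $L_{2,p}$ are at most $v$, $vt^2$ and $0$, respectively. Using $2v\le w^{2s}$ and \eqref{tcond}, we get
$$
\A(\alpha)\le2\alpha+2v\min\{1,\alpha/w\}+16vt^2\min\{1,\alpha/\lambda\}\le19\alpha^{2s}.
$$
This proves the claim. Whenever Lemma \ref{assouad} applies, it now gives the lower bound $vt^2/16$.

\smallskip\noindent\textbf{Step 2 (Dependence on $M$).}
Take $k=\lceil M^{\eta/(2s+\eta)}\rceil$, $a_p=1/(4k)$ and $t^2=\lambda^{2s}/16$. Then $1/4\le v\le1/2$, and \eqref{tcond} holds. Also $Ma_qt^2\le Mk^{-1-2s/\eta}/64\le1/16$. Family (II) gives the bound $\lambda^{2s}/1024\ge cM^{-2s/(2s+\eta)}$.

\smallskip\noindent\textbf{Step 3 (Dependence on $N$).}
Take $k=\lceil N^{\eta/\xi}\rceil$. Then $k\le N$ and $\lambda^\xi\asymp1/N$. Put
$$
a_p=\frac14\max\Bigl\{\lambda,\frac1N\Bigr\},\qquad t^2=\min\Bigl\{\frac1{16Na_p},\frac{\lambda^{2s}}v\Bigr\}.
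$$
All the conditions of Step 1 and of family (I) hold. Since $\gamma\le1$,
$$
\frac v{Na_p}\asymp\frac{k^\gamma a_p^{\gamma-1}}N\asymp\min\bigl\{\lambda^{\gamma(\xi-\eta)},\ \lambda^{\xi-1+\gamma(1-\eta)}\bigr\}\ge\lambda^{2s},
$$
because both exponents are at most $2s$ by \eqref{rate}. Thus $vt^2\ge c\lambda^{2s}\ge cN^{-2s/\xi}$. Together with Step 2, this proves the theorem. \qed

\section{Appendix. Two examples}

\noindent\textbf{Gaussian measures.}
Let $\K(x,y)=e^{-(x-y)^2}$, $p=N(0,1)$ and $q=N(0,\sigma^2)$ with $\sigma>1$. Then $\beta\in L_{t,p}$ exactly when $1-1/t<\sigma^{-2}$. So $\Roc(u)\le Cu^\gamma$ for every $\gamma<\sigma^{-2}$, and the variance of $\beta$ is infinite if $\sigma^2\ge2$. The eigenvalues $\lambda_j$ decay geometrically \cite[Section 4.3.1]{RW}.

We have $\sqrt\beta=\sigma^{-1/2}e^{(b-1)x^2}$ with $b=1+(1-\sigma^{-2})/4$. Consider the nonnegative functions
$$
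g_n(x)=\sigma^{-1/2}e^{-x^2}\sum_{j\le n}\frac{(bx^2)^j}{j!}.
$$
The functions $(2^j/j!)^{1/2}x^je^{-x^2}$ are orthonormal in $\HK$, so $\|g_n\|_\HK^2\le(n+1)b^{2n}$. Moreover, $1-g_n(x)/\sqrt{\beta(x)}$ is the probability that a Poisson variable with mean $bx^2$ exceeds $n$. For a small $t>0$, Chernoff's bound gives
$$
\|g_n-\sqrt\beta\|_2^2\le e^{-tn}\int e^{(e^t-1)bx^2}dq(x)\le Ce^{-tn}.
$$
Hence $\A(\alpha)\le C\alpha^{2s}$ for some $s>0$.

Take $M=N\ge2$ and $\alpha=N^{-1/(2s)}$. Theorem \ref{nystrom}, with $\tau=N^{1/\gamma}$, gives $\E m\le C\log^2N$ and $\Err(\tilde\beta_{\alpha,\z})\le CN^{-\gamma}$ for every $\gamma<\sigma^{-2}$.

\medskip\noindent\textbf{Sobolev kernels.}
Let $\X=[0,1]^d$ and $\HK=H^\nu(\X)$ with $\nu>d/2$. Let $p$ have a density bounded above and away from zero. Suppose that $\sqrt\beta$ is the restriction of a nonnegative function from the Besov space $B^\theta_{2,\infty}(\R^d)$, where $0<\theta<\min\{2,\nu\}$.

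Convolution with a Gaussian of width $\delta\le1$ gives a function $g\ge0$ with $\|g-\sqrt\beta\|_2\le C\delta^\theta$ and $\|g\|_\HK\le C\delta^{\theta-\nu}$. Hence $\A(\alpha)\le C\alpha^{\theta/\nu}$ for $\alpha\le1$. The interpolation inequality $\|f\|_\infty\le C\|f\|_2^{1-d/(2\nu)}\|f\|_\HK^{d/(2\nu)}$ gives $\N_\infty(\alpha)\le C\alpha^{-d/(2\nu)}$.

Put $n=\min\{N,M\}$ and $\alpha=n^{-2\nu/(2\theta+d)}$. For large $n$, Corollary \ref{embedding} gives the classical order
$$
\Err(\tilde\beta_\alpha)\le Cn^{-2\theta/(2\theta+d)} .
$$
For $\theta<d/4$ this covers derivatives of infinite variance, such as a multiple of $|x|^{-d/2}$.

\end{document}
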